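# Best Response Regression via Shortest Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

In best response regression, an agent is paid for every point on which her prediction beats that of an opponent. Ben-Porat and Tennenholtz proved that, in fixed dimension, a linear best response can be learned in polynomial time from a small sample. Their analysis counts the regions of a hyperplane arrangement and searches them by linear programming. We give a proof that needs neither step. The shortest solutions of small systems of linear equations form an explicit list of strategies, and this list always contains an empirical best response. The same list bounds the running time of the original algorithm, solves its subproblems, and bounds the VC dimension. No assumption of general position is made.

## 1 Introduction

A predictor that operates in a market is judged against its rivals. Consider a newcomer to real estate appraisal, who holds records of past sales together with the estimates that an established expert gave for them. If customers go to whoever comes closer to the sale price, she should maximize the fraction of sales on which she beats the expert, however large her errors are on the rest.

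Ben-Porat and Tennenholtz [1] formalized this task. For an agent who uses linear predictors, it raises two questions:

1. Can a best response to a given sample be computed efficiently?
2. How large must the sample be for this response to be nearly best on the population?

The main result of [1] answers both. Its algorithm, Empirical Payoff Maximization (EPM), runs in polynomial time in any fixed dimension [1, Theorem 2], and needs a number of examples that is linearithmic in the dimension [1, Corollary 1].

In this work we derive that result from one observation: the shortest solution of a system of linear inequalities is also the shortest solution of a few of them, taken as equations. The inequalities that describe the agent's wins and losses can be scaled so that every right-hand side is 1. She can therefore solve all the small systems of equations in advance, and never consider any other strategy.

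**Our contribution.** We reprove the main result of [1] in full, for every sample and for EPM itself. The proof dispenses with the reduction to generic position, the deletion–restriction identity, the induction on two parameters (or the alternative through Zaslavsky's theorem), and the polynomial solvability of linear programming. Its algorithmic part cites no theorem. Its statistical part cites only the general VC theorem, on which [1] also relies. The exact counting bound [1, Theorem 1] is no longer needed, but we recover it separately from the same observation.

### 1.1 Related work

In a later paper [2], Ben-Porat and Tennenholtz adapt EPM to several players, and refer to [1] for its running time. They also bound the VC dimension linearly in the pseudo-dimension, for a payoff defined by a weak inequality [2, Lemma 3.1]. Thus the saving of a logarithm in our sample bound is not new.

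The closest algorithmic argument we know of is that of Chin, Cai and Neumann [3, Section 3.1] for consensus maximization, in which all points have the same tolerance and ties count as wins. They enumerate the Chebyshev fits of small subsets. This rests on a quoted basis theorem from approximation theory, and calls for tie-breaking when a fit is not unique. Other enumeration methods assume general position [4, 5]. We minimize the Euclidean norm instead. The minimizer is then always unique, and the basis property takes a few lines to prove.

That property is classical. It is the reason a maximum margin classifier is determined by its support vectors [6], and describing a hypothesis by a few examples is the idea of sample compression [7]. Counting regions through their nearest points appears in the work of Lofano and Paolini [8, Corollary 5.13] and of Kabluchko [9], who prove exact identities by longer arguments. We claim only the use of these ideas to simplify the analysis in [1].

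## 2 Problem formulation

We work in the model of [1], specialized to linear strategies.

1. An *example* is a triplet $(x,y,p)\in\mathcal Z=\mathbb R^{n-1}\times\mathbb R\times[0,\infty)$. It consists of an instance, its label, and the absolute error of the opponent, whose predictor is arbitrary.
2. A *strategy* is a vector $h\in\mathcal H=\mathbb R^n$. It *wins* $(x,y,p)$ if $|h\cdot(x,1)-y|<p$, and loses it otherwise.
3. Examples follow an unknown distribution $\mathcal D$. The *payoff* $\pi_{\mathcal D}(h)$ is the probability that $h$ wins a random example.
4. The agent sees a sample $\mathcal S=(x_i,y_i,p_i)_{i=1}^m$. The *empirical payoff* $\pi_{\mathcal S}(h)$ is the fraction of the sample that $h$ wins. A maximizer of $\pi_{\mathcal S}$ is an *empirical best response*.

Running times refer to fixed $n$ and count arithmetic operations and comparisons. Every strategy and residual we compute is obtained from the input by a bounded number of operations, so on rational input the bit complexity is polynomial as well.

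### 2.1 Approximate best response with uniform convergence

Let $g_h:\mathcal Z\to\{0,1\}$ indicate the examples won by $h$, and let $\mathcal G_{\mathcal H}=\{g_h:h\in\mathcal H\}$. Write $\mathcal G_{\mathcal H}(\mathcal S)\subseteq\{0,1\}^m$ for the set of win patterns on $\mathcal S$. The sample is *shattered* if all $2^m$ patterns occur, and the *VC dimension* is the largest size of a shattered sample. We use the following standard result.

**Fact 1** (see [10, Theorem 6.8]). *There is an absolute constant $C_0$ with the following property. Let $\mathcal G$ be a class of $\{0,1\}$-valued functions of VC dimension at most $d$, where $d\ge1$, and let $\epsilon,\delta\in(0,1)$. Draw $m\ge C_0(d+\log\frac1\delta)/\epsilon^2$ points i.i.d. from any distribution. With probability at least $1-\delta$, the sample mean of every $g\in\mathcal G$ is within $\epsilon$ of its expectation.*

The usual measurability proviso holds for $\mathcal G_{\mathcal H}$, since $g_h(x,y,p)$ is a Borel function of $(h,x,y,p)$.

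## 3 Best linear response

We first construct a list of candidate strategies. We then use it to bound the VC dimension and to analyze EPM. All proofs appear in the appendix.

Throughout, *shortest* refers to the Euclidean norm. A nonempty closed convex set has a unique shortest point. In particular, a system $Az=c$ with linearly independent rows has the unique shortest solution $A^\top(AA^\top)^{-1}c$, read as $0$ for the empty system.

**Lemma 1.** *Let $P=\{z:u_j\cdot z\ge c_j\text{ for all }j\in J\}$ be nonempty, with $J$ finite. There is a set $B\subseteq J$, with $(u_j)_{j\in B}$ linearly independent, such that the shortest point of $P$ is the shortest solution of the equations $u_j\cdot z=c_j$, $j\in B$.*

Fix a sample $\mathcal S$, and denote the residuals by $r_i(h)=h\cdot(x_i,1)-y_i$. A strategy wins example $i$ exactly when both of its *margins*
$$p_i\pm r_i(h)=u_i^\pm\cdot(h,1),\qquad u_i^\pm=(\pm x_i,\ \pm1,\ p_i\mp y_i)\in\mathbb R^{n+1},$$
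are positive. A *sign system* is a requirement that certain margins be strictly positive and certain others strictly negative. Let $e=(0,\dots,0,1)$ and
$$U=\{e\}\cup\{u_i^+,\,-u_i^+,\,u_i^-,\,-u_i^-:1\le i\le m\}.$$

---

**Algorithm:** CANDIDATES

**Input:** a sample $\mathcal S$. **Output:** a list $L$ of strategies.

For every linearly independent set $B\subseteq U$:

1. Compute the shortest solution $z=(w,s)\in\mathbb R^n\times\mathbb R$ of the equations $u\cdot z=1$, $u\in B$.
2. If $s>0$, add $w/s$ to $L$.

---

Since $|U|\le4m+1$ and $|B|\le n+1$, the list is built in time $O(m^{n+1})$, and
$$|L|\le\sum_{k=0}^{n+1}\binom{4m+1}{k}.\tag{1}$$

**Lemma 2.** *Every solvable sign system has a solution in $L$.*

Comparing (1) with $2^m$ bounds the VC dimension.

**Lemma 3.** $\operatorname{VCdim}(\mathcal G_{\mathcal H})\le10(n+1)$.

We now recall the algorithm of [1] and the subproblem it calls.

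---

**Problem:** PARTIAL VECTOR FEASIBILITY (PVF)

Given $\mathcal S$ and $v\in\{0,1,a,b\}^m$, find a strategy that *satisfies* $v$, or report that there is none. Here $h$ satisfies $v$ if
$$|r_i(h)|<p_i\ \text{ when }v_i=1,\qquad r_i(h)>p_i\ \text{ when }v_i=a,\qquad r_i(h)<-p_i\ \text{ when }v_i=b.$$

---

**Algorithm:** EMPIRICAL PAYOFF MAXIMIZATION (EPM)

1. Let $\mathcal R_0$ contain only the zero vector.
2. For $i=1,\dots,m$, take each $v\in\mathcal R_{i-1}$ and set its $i$th entry to $1$, $a$ and $b$ in turn. Let $\mathcal R_i$ consist of the resulting vectors that PVF finds satisfiable.
3. Choose $v^*\in\mathcal R_m$ with the most entries equal to $1$, and return the strategy that PVF gives for it.

---

An instance of PVF is a sign system, so Lemma 2 applies to it. This yields the main theorem, whose second part is [1, Theorem 2].

**Theorem 1.** *Let $n$ be fixed, and let $\mathcal S$ be any sample of size $m$.*

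*(a) The list $L$ contains an empirical best response, so evaluating its members finds one in time $O(m^{n+2})$.*

*(b) EPM finds an empirical best response in time polynomial in $m$.*

Together with Lemma 3 and Fact 1, this gives the learning guarantee.

**Corollary 1.** *There is an absolute constant $C$ such that the following holds for all $\mathcal D$ and all $\epsilon,\delta\in(0,1)$. Given $m\ge\frac{C}{\epsilon^2}\left(n+\log\frac1\delta\right)$ i.i.d. examples from $\mathcal D$, either algorithm of Theorem 1 returns a strategy $h^*$ such that, with probability at least $1-\delta$,*
$$\pi_{\mathcal D}(h^*)\ge\sup_{h\in\mathcal H}\pi_{\mathcal D}(h)-\epsilon.$$

This implies [1, Corollary 1], which has the larger quantity $\max\{\lfloor2n\log n\rfloor,20\}$ in place of $n$.

Finally, although (1) suffices for everything above, it is weaker than the count in [1, Theorem 1]. A second application of Lemma 1 gives that count exactly, and with it the bound of [1] on the number of vectors that EPM stores.

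**Theorem 2.** *For every sample of size $m$, both $|\mathcal G_{\mathcal H}(\mathcal S)|$ and each $|\mathcal R_i|$ are at most $\sum_{k=0}^n2^k\binom mk$.*

## 4 Discussion

A single list of least-norm solutions accounts for both the tractability and the learnability of linear best responses. The list depends on the sample alone, and every set of examples that can be won simultaneously is won by one of its members. It therefore contains an optimal strategy for any payoff that is nondecreasing in the set of examples won, such as one that assigns different nonnegative values to customers.

The exponent in the running time still grows with $n$. Since the problem is NP-hard when $n$ is part of the input [1, Lemma 4], no algorithm is polynomial in both $m$ and $n$ unless P = NP.

## A Omitted proofs from Section 3

**Proof of Lemma 1.** Let $z$ be the shortest point of $P$. Among the vectors $u_j$ whose constraints are tight at $z$, choose a basis $(u_j)_{j\in B}$ of their span. Let $z'$ be the shortest solution of the equations indexed by $B$. Since $z$ also solves them, $z'-z$ is orthogonal to every tight $u_j$. Hence $z+t(z'-z)\in P$ for small $t>0$. If $z'\ne z$, then $\|z'\|<\|z\|$, and this point of $P$ is shorter than $z$, a contradiction. ∎

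**Proof of Lemma 2.** A sign system can be written as $u\cdot(h,1)>0$ for all $u\in V$, where $e\in V\subseteq U$. If $h$ solves it, a large multiple of $(h,1)$ lies in
$$P=\{z:u\cdot z\ge1\text{ for all }u\in V\}.$$
By Lemma 1, the shortest point $(w,s)$ of $P$ is among the vectors computed by CANDIDATES. As $e\in V$, we have $s\ge1$. Thus $w/s\in L$, and $u\cdot(w/s,1)\ge1/s>0$ for all $u\in V$. ∎

**Proof of Lemma 3.** Suppose that $d$ examples are shattered, and fix one strategy for each of the $2^d$ patterns. Decrease every $p_i$ slightly. The chosen strategies keep their patterns, and now none of their margins is zero. They therefore solve $2^d$ pairwise incompatible sign systems. By Lemma 2 and (1), applied to the modified sample,
$$2^d\le\sum_{k=0}^{n+1}\binom{4d+1}{k}\le8^{n+1}\sum_{k\ge0}\binom{4d+1}{k}8^{-k}=8^{n+1}(9/8)^{4d+1}.$$
Since $\log_2(9/8)<0.17$, we get $0.32\,d\le3(n+1)+0.17$, and so $d\le10(n+1)$. ∎

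**Proof of Theorem 1.** Let $h$ be an empirical best response, and let $W$ be the set of indices of the examples it wins.

(a) Winning all of $W$ is a solvable sign system. By Lemma 2, some member of $L$ solves it. Each of the $O(m^{n+1})$ members is evaluated in time $O(m)$.

(b) Dropping constraints preserves satisfiability, so $\mathcal R_i$ consists of all satisfiable vectors in $\{1,a,b\}^i\times\{0\}^{m-i}$. Each of these is satisfied by a member of $L$, and no strategy satisfies two of them. Hence $|\mathcal R_i|\le|L|$, and EPM makes at most $3m|L|+1$ calls to PVF. By Lemma 2, a call can be answered in time $O(m|L|)$ by scanning $L$. The total time is therefore polynomial, with this or any other polynomial implementation of PVF.

For optimality, add a small $\eta>0$ to the last coordinate of $h$. This adds $\eta$ to every residual, so it preserves the wins and leaves no tie $|r_i|=p_i$. The new strategy satisfies a vector of $\mathcal R_m$ with at least $|W|$ entries equal to $1$. Thus $v^*$ has at least $|W|$ such entries, and the returned strategy wins at least $|W|$ examples. ∎

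**Proof of Corollary 1.** Take $C=80C_0$, and apply Fact 1 with accuracy $\epsilon/2$ and $d=20n\ge10(n+1)$. With probability at least $1-\delta$, we have $|\pi_{\mathcal S}-\pi_{\mathcal D}|\le\epsilon/2$ throughout $\mathcal H$. In that event, Theorem 1 gives, for every $h$,
$$\pi_{\mathcal D}(h^*)\ge\pi_{\mathcal S}(h^*)-\tfrac\epsilon2\ge\pi_{\mathcal S}(h)-\tfrac\epsilon2\ge\pi_{\mathcal D}(h)-\epsilon.\qquad∎$$

## B The exact count

**Proof of Theorem 2.** Write the margins as $\ell_j(h)=q_j\cdot h-c_j$ for $1\le j\le2m$, and call $\{j:\ell_j(h)>0\}$ the *type* of $h$. Different win patterns require different types, as do different vectors of $\mathcal R_i$.

Call a set $B$ of indices *independent* if $(q_j)_{j\in B}$ is linearly independent. The two vectors belonging to example $i$ are $\pm(x_i,1)$, so such a set has at most $n$ indices and at most one from each example. There are thus at most $\sum_{k=0}^n2^k\binom mk$ independent sets, and it suffices to map types injectively to them.

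For independent $B$, let $h_B$ be the shortest solution of $\ell_j(h)=0$, $j\in B$. We may assume that
$$\ell_j(h_B)\ne0\quad\text{for every independent }B\text{ and every }j\notin B.\tag{2}$$
Indeed, fix one strategy of each type. Increasing the $c_j$ by small amounts preserves the types of these strategies, so no type is lost. Since $h_B$ is a linear function of $(c_k)_{k\in B}$ alone, each failure of (2) confines $c$ to a hyperplane of $\mathbb R^{2m}$. The increases can be chosen to avoid these finitely many hyperplanes.

Given a type $T$, let $P$ be the nonempty set defined by $\ell_j\ge0$ for $j\in T$ and $\ell_j\le0$ for $j\notin T$. By Lemma 1, its shortest point is $h_B$ for some independent $B$. We recover $T$ from $B$ as follows.

- If $j\notin B$, then by (2), $j\in T$ exactly when $\ell_j(h_B)>0$.
- If $j\in B$, let $h'=h_{B\setminus\{j\}}$. By (2), $h'\ne h_B$, so $h'$ is strictly shorter than $h_B$. A small step from $h_B$ toward $h'$ must therefore leave $P$. This step keeps $\ell_k=0$ for $k\in B\setminus\{j\}$, and by (2) it keeps the sign of $\ell_k$ for $k\notin B$. It must then violate constraint $j$, so $j\in T$ exactly when $\ell_j(h')<0$.

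Hence different types receive different independent sets. ∎
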